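# Sharp Bounds for Explainable Clustering of Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of explainability measures the clustering quality lost by describing $K$ clusters with an axis-aligned decision tree with $K$ leaves. For $K$-medians it is $\Theta(\log K)$ in the worst case. Fleissner, Zarvandi and Ghoshdastidar (UAI 2026) bounded it for subexponential mixtures in terms of an explainability-to-noise ratio $q$, but their bound beats the worst case only once $q$ has order $K\log K$. We show that the price is $1+O(\log(1+K/q))$, assuming only bounded variance and allowing arbitrary mixing weights. For subexponential tails and $q\gtrsim K$, we also remove a factor of order $K$ from their bound on the excess price. New lower bounds show that, for Gaussian and Laplace noise, our bounds on the excess are optimal up to constants for all $q\ge1$ outside the range $K/(\log\log K)^2<q<K$. Inside this range they are optimal up to a factor $O(\log\log\log K)$. Finally, we reduce the known guarantee for kernel clustering from quadratic to linear in $K$.

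## 1 Introduction

A clustering is easy to interpret if membership in each cluster is decided by a few questions about single features. Moshkovitz et al. (2020) formalized this by requiring the clusters to be the $K$ leaves of a tree with threshold cuts $x_i\le\theta$. The factor by which this requirement increases the cost is the *price of explainability*. For $K$-medians its worst-case value is $\Theta(\log K)$ (Makarychev and Shan, 2023; Gupta et al., 2023).

One expects to pay less when the clusters are far apart. Fleissner et al. (2026) make this precise for mixture models in which any two means differ, along some axis, by at least $q$ times the noise level. For subexponential tails with constants $c_1,c_2$ and mixing weights at most $\alpha/K$, their algorithm MMDT achieves

$$
\mathrm{Price}\le 1+\frac{c_1\alpha q}{\exp\left(\frac{c_2q}{2(K-1)}\right)-1}. \tag{1}
$$

To our knowledge, the smaller of (1) and the worst-case bound is the best available guarantee in terms of $K$ and $q$. At $q=\Theta(K)$, the bound (1) has order at least $K$, and for $q=o(K\log K)$ nothing better than $O(\log K)$ follows. The lower bound of Fleissner et al. never exceeds $1+1/96$, and its exponent differs from that of (1) by a factor of two. It has therefore remained open how much separation makes explanations cheap.

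**Contributions.** We show that the threshold lies at separation linear in $K$: the worst-case price for Gaussian or Laplace mixtures tends to $1$ if and only if $q/K\to\infty$. Our main result is the bound $1+O(\log(1+K/q))$, which needs neither light tails nor balanced weights (Theorem 1). For light tails, a balanced variant of MMDT improves the excess in (1) by a factor of order $\alpha K$ (Theorem 2). We complement both results with lower bounds (Theorem 3). The table compares bounds on $\mathrm{Price}-1$ for Laplace noise, where $\lambda=q/(K-1)$.

| Separation | Previous upper bound | This paper |
|---|---|---|
| $1\le q\le K/(\ln\ln K)^2$ | $O(\log K)$ | $\Theta(\log(1+K/q))$ |
| $K/(\ln\ln K)^2<q<K$ | $O(\log K)$ | $O(\log(1+K/q))$ and $\Omega(1)$ |
| $q\ge K$ | $O(\min\{\log K,\ \alpha K\lambda e^{-\lambda/2}\})$ | $\Theta(\lambda e^{-\lambda/2})$ |

One ingredient of the proof also saves a factor of order $\alpha K$ in kernel clustering (Theorem 5).

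**Related Work.** Moshkovitz et al. (2020) proved an $O(K)$ upper bound and an $\Omega(\log K)$ lower bound. They introduced the practice of charging each mistake to the diameter of the node where it occurs. Random threshold cuts were proposed by Gamlath et al. (2021), Makarychev and Shan (2021) and Esfandiari et al. (2022), and analyzed tightly by Makarychev and Shan (2023) and Gupta et al. (2023). Esfandiari et al. also give dimension-dependent bounds, and select cuts by their ratio of cost to balance, an idea we reuse. Argov and Wagner (2025) build trees from coordinate cuts of low conductance. Our main proof passes the points near a sparse cut to both children. This device comes from nearest neighbor search (Indyk, 2001; Liu et al., 2004). Explainable kernel clustering was studied by Fleissner et al. (2024). The model we work in is that of Fleissner et al. (2026).

## 2 Problem Setup and Definitions

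Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Data Model

Let $\nu=\sum_{k=1}^Kp^{(k)}\nu^{(k)}$ be a mixture on $\mathbb R^d$ with $K\ge2$ components, arbitrary positive weights, and means $\mu^{(k)}$. For a sample $x$, let $\mu(x)$ be the mean of the component that generated it. Set $\sigma_i=\mathbb E|x_i-\mu_i(x)|$, which we take to be positive. Each upper bound uses one of two conditions.

**Assumption 1 (Bounded variance).** For all $k,i$, we have $\mathbb E_{x\sim\nu^{(k)}}(x_i-\mu_i^{(k)})^2\le\beta^2\sigma_i^2$.

**Assumption 2 (Subexponential tails).** For all $k,i$ and $s>0$, we have $\mathbb P_{x\sim\nu^{(k)}}(|x_i-\mu_i^{(k)}|>s)\le c_1e^{-c_2s/\sigma_i}$.

Assumption 2 holds in the setting where (1) was proved, and it implies Assumption 1 with $\beta^2=2c_1/c_2^2$. Our upper bounds require neither symmetry nor independent coordinates.

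### 2.2 Problem Statement

A threshold tree is *separating* if each of its leaves contains exactly one mean. We seek a separating tree of low $K$-medians cost. We write $\hat\mu(x)$ for the mean in the leaf of $x$, and $\tilde\mu(x)$ for the coordinatewise median of $\nu$ restricted to that leaf.

### 2.3 Price of Explainability

**Definition (Fleissner et al., 2026).** The price of a separating tree $T$ and the explainability-to-noise ratio of $\nu$ are

$$
\mathrm{Price}(T,\nu)=\frac{\mathbb E\|x-\tilde\mu(x)\|_1}{\mathbb E\|x-\mu(x)\|_1},\qquad
\mathrm{ENR}(\nu)=\min_{k\ne l}\max_{i\in[d]}\frac{|\mu_i^{(k)}-\mu_i^{(l)}|}{\sigma_i}.
$$

Medians minimize the $\ell_1$ cost, so the triangle inequality gives

$$
\mathrm{Price}(T,\nu)\le1+\frac{\mathbb E\|\mu(x)-\hat\mu(x)\|_1}{\sigma_1+\dots+\sigma_d}. \tag{2}
$$

## 3 Proposed Algorithms

MMDT looks for the cut that is least likely to make a mistake. Such a cut may split off only one component, and the analysis behind (1) then pays the same amount at each of $K-1$ nodes. For large separation, it suffices to weigh the error of a cut against the progress it makes.

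**Algorithm 1 (Balanced MMDT).** At a node containing $n\ge2$ means:

1. Choose the axis $i$ on which the values $c_2\mu_i^{(k)}/\sigma_i$ have the largest range. Sort them as $y_1\le\dots\le y_n$, with mixing weights $p_1,\dots,p_n$.
2. Set $\theta_j=(y_j+y_{j+1})/2$. Among the indices with $y_{j+1}-y_j\ge1$, choose $j$ to minimize
$$\frac{\sum_{k=1}^np_ke^{-|y_k-\theta_j|}}{\min(j,n-j)}.$$
3. Cut at $x_i\le\sigma_i\theta_j/c_2$ and recurse on both children.

When $q\ll K$, there may be no wide gaps between the means. We then also control *where a misrouted sample ends up*. The construction in Appendix A has three layers.

1. A top tree cuts through sparse slabs. It fixes only a narrow window for each threshold, and means inside the window are passed to both children.
2. Each top leaf is divided into far fewer than $K$ boxes, such that almost every mean lies in a box of controlled diameter.
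3. The top thresholds are drawn at random from their windows, and the means within each box are separated.

The boxes are fixed before the thresholds are drawn, and there are few of them. A sample that crosses a top threshold therefore almost always reaches a box that contains a mean. It pays the diameter of that box, instead of the diameter of the node where the mistake occurred.

## 4 Theoretical Analysis

**Theorem 1 (Upper bound for every separation).** Let $\nu$ satisfy Assumption 1 and $\mathrm{ENR}(\nu)\ge q>0$. There is a separating tree $T$ with

$$
\mathrm{Price}(T,\nu)\le1+C\beta\ln\left(1+\frac{\beta K}{q}\right).
$$

The proof is in Appendix A. For fixed $\beta$, the price is $o(\log K)$ as soon as $q=K^{1-o(1)}$. It is bounded when $q=\Omega(K)$, and it tends to $1$ when $q/K\to\infty$. Light tails make this convergence exponentially fast.

**Theorem 2 (Upper bound for large separation).** Let $\nu$ satisfy Assumption 2 and $\mathrm{ENR}(\nu)\ge q$. Set $\lambda=q/(K-1)$. If $c_2\lambda\ge6$, then Algorithm 1 returns a separating tree with

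$$
\mathrm{Price}(T,\nu)\le1+40\,c_1\lambda\,e^{-c_2\lambda/2}.
$$

The proof is in Appendix B.

For the lower bounds, let $Z$ be a symmetric real random variable with $\mathbb E|Z|=1$ and tail $\bar F(s)=\mathbb P(Z>s)$. A mixture *has noise $Z$* if the coordinates of $x-\mu^{(k)}$ under each $\nu^{(k)}$ are independent copies of $Z$. Define the worst-case excess price

$$
\mathcal E_Z(K,q)=\sup_\nu\ \inf_{T\text{ separating}}\mathrm{Price}(T,\nu)-1,
$$

where $\nu$ ranges over $K$-component mixtures in any dimension with noise $Z$ and $\mathrm{ENR}(\nu)\ge q$.

**Theorem 3 (Lower bounds).** The following hold, even for equal mixing weights.

(a) If $\lambda=q/(K-1)\ge4$, then $\mathcal E_Z(K,q)\ge\frac{\lambda}{12}\bar F(\lambda/2)$.

(b) If $K\ge16$ and $1\le q\le K/(C\ln\ln K)$, then $\mathcal E_Z(K,q)\ge c\,\bar F(1)\ln\frac{K}{q\ln\ln K}$.

**Corollary 4 (Sharp rates).** Let $Z$ be Gaussian or Laplace. Then, with absolute implied constants,

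$$
\mathcal E_Z(K,q)=
\begin{cases}
\Theta\big(\lambda\bar F(\lambda/2)\big)&\text{if }\lambda=q/(K-1)\ge1,\\
\Theta\big(\ln(1+K/q)\big)&\text{if }K\ge16\text{ and }1\le q\le K/(\ln\ln K)^2.
\end{cases}
$$

For every $q\le K$, we have $c\le\mathcal E_Z(K,q)\le C\ln(1+K/q)$.

These results are proved in Appendices C and D.

**Remark (Heavy tails).** For $\lambda\ge4$, Theorem 1 gives an excess of $O(1/\lambda)$, which is optimal under Assumption 1. Let $|Z|$ equal $\lambda$ with probability $\lambda^{-2}$, and $\lambda/(\lambda+1)$ otherwise. Then $\mathbb E|Z|=1$ and $\mathbb EZ^2\le2$, while Theorem 3(a) gives $\mathcal E_Z\ge1/(24\lambda)$.

## 5 Extension to Kernel Clustering

We adopt the kernel setting of Fleissner et al. (2026). Let $\kappa=\prod_i\kappa_i$ be a positive semi-definite kernel with feature map $\phi$. Here $\kappa_i(x,x')=g_i(|x_i-x_i'|)$, where $g_i$ is positive and decreasing with $g_i(0)=1$. Assume that:

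- every mean embedding $\mathbb E_{x\sim\nu^{(k)}}\phi(x)$ has squared norm $\sigma^2\in(0,1)$;
- $\mathrm{Var}_{x\sim\nu^{(k)}}[\kappa_i(\bar x,x)]\le\epsilon^2$ for all $i,k$ and $\bar x\in\mathrm{supp}(\nu)$;
- $\tau:=\min_{k\ne l}\max_i\mathbb E[\kappa_i(x,x')-\kappa_i(x,y)]>0$, where $x,x'\sim\nu^{(k)}$ and $y\sim\nu^{(l)}$ are independent.

Trees have one leaf per component and use cuts $\kappa_i(\bar x,x)\le\theta$, each of which inspects a single feature. Now $\mu(x)$ and $\tilde\mu(x)$ denote the mean embeddings of the component and of the leaf of $x$, and

$$
\mathrm{Price}_\kappa(T,\nu)=\frac{\mathbb E\|\phi(x)-\tilde\mu(x)\|^2}{\mathbb E\|\phi(x)-\mu(x)\|^2}.
$$

**Theorem 5 (Upper bound for kernels).** For arbitrary mixing weights, there is such a tree with

$$
\mathrm{Price}_\kappa(T,\nu)\le1+C\,\frac{1+\sigma^2}{1-\sigma^2}\cdot\frac{\epsilon^2K}{\tau^2}.
$$

The earlier guarantee has $\alpha(K-1)^2$ in place of $K$. The proof is in Appendix E.

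## 6 Discussion and Conclusion

The ratio $q/K$ determines whether the price of explaining a mixture is guaranteed to approach $1$. Neither balanced weights nor light tails are needed for this, although the tails determine the rate.

Two questions remain. First, for $K/(\ln\ln K)^2<q=o(K)$ our bounds may differ by a factor of up to $O(\log\log\log K)$. We do not know whether the $\ln\ln K$ in Theorem 3(b) can be removed. Second, Theorem 1 is an existence result with a very large constant. It would be useful to know whether a rule as simple as Algorithm 1 attains the same bound.

# Supplementary Material

## A Proof of Theorem 1

We use one external result.

**Fact (Gupta et al., 2023, Theorem 1).** For any $k$ distinct centers in $\mathbb R^d$, there is a random separating tree, depending only on the centers, with the following property. For every $x$, the expected $\ell_1$ distance from $x$ to the center in its leaf is at most $1+H_{k-1}$ times the distance from $x$ to the nearest center. Here $H_j$ is the $j$-th harmonic number.

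### A.1 Normalization

Divide coordinate $i$ by $\beta\sigma_i$. Put $w_i=\sigma_i/\sum_j\sigma_j$ and

$$
|x|_1=\sum_iw_i|x_i|,\qquad |x|_2=\Big(\sum_iw_ix_i^2\Big)^{1/2}.
$$

Then $|x|_1\le|x|_2\le\|x\|_\infty$. We write $\mathrm{diam}$ for the diameter in $|\cdot|_1$.

Replace component $k$ by $\lceil Kp^{(k)}\rceil$ copies, called *atoms*. There are at most $2K$ atoms. We use the same letter for an atom and its position, and count atoms with multiplicity. An atom $a$ has a sample $X_a=a+Z_a$, where $\mathbb EZ_{a,i}^2\le1$. Distinct positions are at least $\Delta:=q/\beta$ apart in $\ell_\infty$.

For a tree $T$ that separates the positions of a set $S$ of atoms, let $T(x)$ be the position in the leaf of $x$. Define

$$
\mathcal L(T,S)=\sum_{a\in S}\mathbb E|a-T(X_a)|_1,\qquad
f_S(i,\theta)=\sum_{a\in S}\mathbb P\big((i,\theta)\text{ separates }X_a\text{ from }a\big).
$$

When $S$ consists of all atoms, (2) gives $\mathrm{Price}\le1+\beta\mathcal L(T,S)/K$. It therefore suffices to show that every set $S$ of $n$ atoms has a separating tree with

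$$
\mathcal L(T,S)\le C_*\,n\ln(1+n/\Delta). \tag{3}
$$

If the root cut $(i,\theta)$ divides $S$ into $S_L$ and $S_R$, then

$$
\mathcal L(T,S)\le\mathrm{diam}(S)f_S(i,\theta)+\mathcal L(T_L,S_L)+\mathcal L(T_R,S_R). \tag{4}
$$

### A.2 Cheap cuts

For an open interval $I$ on axis $i$, an atom is *in* $I$ if $a_i\in I$. Otherwise it is on the left or right *side* of $I$.

**Claim 1.** Let $|S|=n$, and let $I$ be an open interval of length $\ell$ on axis $i$.

(a) If $k$ atoms are in $I$, then some $\theta\in I$ has $f_S(i,\theta)\le64(k^2+n)/\ell^2$.

(b) If both sides of $I$ contain an atom, then some $\theta\in I$ has $f_S(i,\theta)\le Cn_Ln_R/\ell^2$. Here $n_L,n_R$ count the atoms on the two sides of the cut.

*Proof.* (a) From the middle half of $I$, remove the points within $\ell/(8k)$ of an atom in $I$, removing nothing if $k=0$. The remainder has length at least $\ell/4$. Draw $\theta$ uniformly from it. By Chebyshev's inequality, each atom in $I$ contributes on average at most
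$$\frac4\ell\cdot2\int_{\ell/(8k)}^\infty s^{-2}\,ds=\frac{64k}{\ell^2}.$$
Every other atom contributes at most $16/\ell^2$.

(b) Classify the thresholds in $I$ by which side of the cut is smaller, and by the integer $j\ge0$ with $2^j\le\min(n_L,n_R)<2^{j+1}$. Each class is an interval whose interior contains at most $2^j$ atoms. Since $\sum_{j:\,2^j\le n}(\sqrt{2^j/n}+2^{-j/2})<7$, some class has length at least $\frac{\ell}{14}(\sqrt{2^j/n}+2^{-j/2})$. Applying (a) to its interior gives

$$
f_S(i,\theta)\le\frac{C(4^j+n)}{\ell^2(2^j/n+2^{-j})}=\frac{C2^jn}{\ell^2}\le\frac{2Cn_Ln_R}{\ell^2}.\qquad\square
$$

Apply (b) recursively, always on an axis with range at least $\Delta$. Each pair of atoms is separated at most once, so the products $n_Ln_R$ sum to at most $|S|^2/2$. By (4), every $S$ has a separating tree with

$$
\mathcal L(T,S)\le C\,\mathrm{diam}(S)\,|S|^2/\Delta^2. \tag{5}
$$

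### A.3 Few boxes of controlled diameter

**Claim 2.** Let $0<\varepsilon\le1/100$, $n\ge\varepsilon^{-31}$, $\rho\ge\varepsilon n$ and $m\ge1$. Let $F\subset[0,n]^d$ consist of at most $n$ atoms. Suppose there is $g\in\mathbb R^d$ such that, for each $i$, at most $m$ atoms have $a_i\ge g_i+\rho$ and at most $m$ have $a_i\le g_i-\rho$. Let $H\subset[0,n]^d$ with $1\le|H|\le1/\varepsilon$.

Then there are a threshold tree with at most $5\varepsilon n$ leaves, called *boxes*, and a set of at most $\varepsilon n$ *bad* atoms, with the following properties. Here $F_v$ denotes the atoms of $F$ that reach node $v$.

(i) Summed over internal nodes, $\sum_vf_{F_v}(i_v,\theta_v)\le C(m|F|+\varepsilon n^2)/\rho^2$.

(ii) If an atom $a$ in box $Q$ is not bad, then $\mathrm{diam}(F_Q)\le C(\rho+|a-h|_2)$ for every $h\in H$.

*Proof.* If $\rho\ge n$, one box suffices. Assume $\rho<n$. A *cell* is the set of atoms in a current leaf.

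**Proposals.** A proposal is a pair $(i,\theta)\in[d]\times[0,n]$. Give axis $i$ the measure $w_i\,d\theta$, so that the total measure is $n$. A proposal *splits* two atoms if $|\theta-g_i|\ge3\rho$, one of their $i$-th coordinates is at most $\theta-\rho$, and the other is at least $\theta+\rho$. The proposals splitting $a$ and $b$ have measure at least $|a-b|_1-8\rho$.

Suppose a proposal splits some pair in a cell $S$, say with $\theta\ge g_i+3\rho$. The other case is symmetric. We *execute* the proposal as follows. Take the at most $m$ atoms of $S$ with $a_i\ge g_i+\rho$, together with one atom of $S$ with $a_i\le\theta-\rho$. Apply Claim 1(b) to these atoms and the interval $(\theta-\rho,\theta+\rho)$, and cut at the resulting threshold $\theta'$.

This cut separates every pair in $S$ that the proposal splits. All atoms not taken are at least $\rho$ away from $\theta'$, so

$$
f_S(i,\theta')\le C\big(\min(n_L,m)\min(n_R,m)+n\big)/\rho^2.
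$$

Let $\psi(x)=\int_0^x\min(s,2m)\,ds$. Then

$$
\psi(x+y)-\psi(x)-\psi(y)=\int_0^x\!\!\int_0^y\mathbf 1[s+t<2m]\,dt\,ds\ge\min(x,m)\min(y,m).
$$

Over any tree, the products of minima thus sum to at most $\psi(|F|)\le2m|F|$. Hence (i) holds for every tree of executed proposals with at most $5\varepsilon n$ leaves. We build such a tree in two phases.

**Random phase.** Set $\ell=\ln(1/\varepsilon)$ and $M=\lceil n\ell/\rho\rceil\le\varepsilon^{-2}$. Call a cell *large* if it has more than $\varepsilon^{28}n$ atoms. Draw an infinite independent sequence of proposals from the normalized measure. In round $t=1,\dots,M$, execute the $t$-th proposal in every large cell in which it splits a pair. This creates at most $1+M\varepsilon^{-28}\le2\varepsilon^{-30}$ cells. We need two properties of this phase.

*Atoms near a point of $H$ stay in large cells for a long time.* Fix $h\in H$ and $r\in\mathcal R:=\{2^k\rho:k\ge0,\ 2^k\rho<2n\}$. Put $t_r=\lceil n\ell/r\rceil\le M$, so that $rt_r/n\le\ell+2\le2\ell$.

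Assign weights to cells, starting with weight $1$ at the root. When $(i,\theta)$ is executed, the child on the same side of the cut as $h$ keeps the parent's weight. The other child receives that weight multiplied by

$$
\varphi=(1+|\theta-h_i|/r)^{-2}.
$$

One round multiplies the total weight by at most $1+\varphi$, and $\mathbb E\varphi\le2r/n$. After $t_r$ rounds, the expected total weight is therefore at most $e^{4\ell}=\varepsilon^{-4}$.

Let $|a-h|_2\le r$, and let $\pi(a)$ be the weight of its cell. This weight changes only if $\theta$ is within $\rho$ of the segment between $a_i$ and $h_i$. One round thus multiplies $\pi(a)^{-1/2}$ by a factor whose conditional expectation is at most

$$
1+\sum_iw_i\frac{(|a_i-h_i|+\rho)^2+\rho^2}{2rn}\le1+\frac{3r}{n}.
$$

After $t_r$ rounds we have $\mathbb E\pi(a)^{-1/2}\le\varepsilon^{-6}$, and so $\mathbb P(\pi(a)<\varepsilon^{20})\le\varepsilon^4$. The expected number of cells of weight at least $\varepsilon^{20}$ is at most $\varepsilon^{-24}$. Those among them that are not large contain at most $\varepsilon^4n$ atoms in expectation.

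Call $a$ *early* if, for some $h\in H$ and $r\in\mathcal R$ with $|a-h|_2\le r$, its cell is not large after $t_r$ rounds. There are at most $\varepsilon^{-2}$ pairs $(h,r)$, and each accounts for at most $2\varepsilon^4n$ early atoms in expectation. With probability at least $2/3$, at most $6\varepsilon^2n$ atoms are early.

*Distant pairs are separated quickly.* Call an ordered pair $(a,b)$ *exceptional* if $D:=|a-b|_1-8\rho>0$ and none of the first $\lceil61\ell n/D\rceil$ proposals splits it. Each pair is exceptional with probability at most $\varepsilon^{61}$. With probability at least $2/3$, there are at most $3\varepsilon^{61}n^2$ exceptional pairs.

Fix an outcome with both properties. For a final cell $S$, let $t(S)$ be the largest $t\in[M]$ such that $S$ is contained in a large cell after $t$ rounds. If there is no such $t$, all atoms of $S$ are early, and we leave $S$ alone. Otherwise that large cell contains an atom $z$ with at most $3\varepsilon^{33}n$ exceptional partners. Every other atom of $S$ is within

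$$
r(S):=8\rho+61\ell n/t(S)
$$

of $z$ in $|\cdot|_1$. Call the atoms of $S$ within this distance of $z$ *near*, and the rest *outliers*. In total there are at most $6\varepsilon^3n\le\varepsilon^2n$ outliers. Declare early atoms and outliers bad. Their number is at most $7\varepsilon^2n\le\varepsilon n$.

If $a\in S$ is not early and $h\in H$, choose the smallest $r\in\mathcal R$ with $r\ge|a-h|_2$. Then $t(S)\ge n\ell/r$, and consequently

$$
r(S)\le8\rho+61r\le C(\rho+|a-h|_2). \tag{6}
$$

**Cleanup phase.** Call $y\in S$ *far* if $|y-z|_1>2r(S)+8\rho$. Suppose a current cell inside $S$ contains a far atom $y$ and some near atom.

The proposals splitting $y$ and $z$ have measure greater than $2r(S)$. For a near atom $a$, those among them that do not split $y$ and $a$ have measure at most $|a-z|_1\le r(S)$. Some proposal therefore splits $y$ from at least half of the near atoms in the current cell. Execute it and charge the step to $y$. Repeat until no cell contains both a near and a far atom.

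Over all $S$, at most $\varepsilon n$ steps leave more than $1/\varepsilon$ near atoms on both sides. After any other step charged to $y$, the cell of $y$ has at most $1/\varepsilon$ near atoms. Each later step charged to $y$ removes at least one of them. The number of steps is thus at most $\varepsilon n+\varepsilon^2n(1+1/\varepsilon)\le3\varepsilon n$.

The final tree has at most $2\varepsilon^{-30}+3\varepsilon n\le5\varepsilon n$ leaves. An atom that is not bad is near, so its box contains no far atom and has diameter at most $4r(S)+16\rho$. With (6), this proves (ii). $\square$

### A.4 Atoms of bounded range

**Claim 3.** Let $S\subset[0,n]^d$ consist of $n$ atoms. Let $L\ge1$ be an integer with $\Lambda:=2^L\ge n/\Delta$. Then $S$ has a separating tree with $\mathcal L(T,S)\le CnL$.

*Proof.* Suppose first that $n\le\Lambda^{4000}$. Apply the Fact after scaling axis $i$ by $w_i$. Since $\mathbb E|Z_a|_1\le1$, the triangle inequality yields a tree with $\mathcal L\le(2+H_{n-1})n\le CnL$.

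From now on, assume $n>\Lambda^{4000}$ and set

$$
\delta_0=n\Lambda^{-4},\quad m_1=n\Lambda^{-9},\quad m=n\Lambda^{-17},\quad B=12\Lambda^{17},\quad\eta=\delta_0/B,\quad\varepsilon=\Lambda^{-120}.
$$

**Step 1: Necks.** For a set $F$ of atoms and an open interval $I$ on some axis, let $j$ be the smaller of the numbers of atoms on its two sides. Call $I$ a *neck* if $j\ge m$ and at most $j$ atoms are in $I$. Let $\delta(F)$ be the largest number $n2^{-k}$, with integer $k\ge0$, that is the length of a neck. Set $\delta(F)=0$ if there is none.

Let $h\in[0,n]^d$ be a coordinatewise median of $F$. If $F$ has no neck of length $\delta$, then for each axis, each sign and each integer $k\ge1$,

$$
\#\{a\in F:\pm(a_i-h_i)\ge k\delta\}\le\max(m,2^{-k}|F|). \tag{7}
$$

To see this, let $G_k$ be the count for the plus sign. We have $G_1\le|F|/2$. The interval $(h_i+k\delta,h_i+(k+1)\delta)$ has $G_{k+1}$ atoms on its smaller side, and contains at most $G_k-G_{k+1}$ atoms. It is not a neck, so either $G_{k+1}<m$ or $G_{k+1}<G_k/2$. This gives (7) by induction.

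**Step 2: The top tree.** Each node $v$ carries a set $F_v$ of atoms, with size $n_v$, median $h_v$ and $\delta_v=\delta(F_v)$. The root carries $S$. If $\delta_v<\delta_0$, then $v$ is a leaf. Otherwise choose a neck $I_v$ of length $\delta_v$. Let $i_v$ be its axis and $j_v$ the size of its smaller side. There are two cases.

- If $j_v\le m_1$, call $v$ *light*. Choose $\theta_v\in I_v$ by Claim 1(a), and divide $F_v$ by this cut.
- If $j_v>m_1$, call $v$ *heavy*. Divide $I_v$ into $B$ open intervals of length $\eta_v=\delta_v/B\ge\eta$. By Markov's inequality, one of them holds at most a $3/B$ fraction both of the atoms of $F_v$ in $I_v$ and of the sum of $|a-h_v|_2$ over these atoms. Call it the *window* $W_v=(s,s')$. The left child receives the atoms with $a_{i_v}<s'$, and the right child those with $a_{i_v}>s$. The threshold will be chosen in Step 4.

Both children have between $j_v$ and $n_v-j_v$ atoms, and at most $3j_v/B$ atoms go to both. In particular, the depth is at most $n/m=\Lambda^{17}$. Any family of nodes in which none is an ancestor of another therefore has total size at most $(1+3/B)^{\Lambda^{17}}n\le2n$. Every node has at least $m$ atoms. Hence there are at most $N:=2\Lambda^{17}$ leaves and at most $N$ internal nodes.

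We next show that, summed over internal nodes,

$$
\sum_vj_v\ln(n_v/j_v)\le CnL. \tag{8}
$$

Let $\chi(x)=x\ln(x/m)$, which is nonnegative with $\chi'\le\Lambda^{17}$ on $[m,n]$. Let $n_L,n_R$ be the sizes of the children of $v$. Both $n_R$ and $n_v-n_R$ are at least $j_v$. Monotonicity of the binary entropy on $[0,1/2]$ gives

$$
\chi(n_v)-\chi(n_v-n_R)-\chi(n_R)\ge j_v\ln(n_v/j_v).
$$

Also $\chi(n_L)-\chi(n_v-n_R)\le3j_v\Lambda^{17}/B=j_v/4$. Since $n_v\ge2j_v$, it follows that $\chi(n_v)-\chi(n_L)-\chi(n_R)\ge\frac12j_v\ln(n_v/j_v)$. Telescoping proves (8), and hence also $\sum_vj_v\le CnL$.

Now average over the $L$ values $\delta_*\in\{2^k\delta_0:0\le k<L\}$. By summing a geometric series, the mean of $\sum_{v:\,\delta_v\ge\delta_*}j_v\delta_*/\delta_v$ is at most $\frac2L\sum_vj_v\le Cn$. Fix a value $\delta_*$ achieving this bound, and truncate every branch at its first node with $\delta_v<\delta_*$. From here on, the *top tree* is the truncated tree. With $\rho=17L\delta_*$, we have

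$$
\delta_0\le\rho\le17n\Lambda^{-2},\qquad\sum_{v\text{ internal}}j_v\rho/\delta_v\le CnL. \tag{9}
$$

Consider a heavy node $v$, and let $A$ be the set of its at most $j_v$ atoms in $I_v$. There is no neck of length $2\delta_v$. So (7) gives, for every axis $i$,

$$
\sum_{a\in A}(a_i-h_{v,i})^2\le\int_0^n2s\Big(2m+\min\big(j_v,4n_v2^{-s/(2\delta_v)}\big)\Big)ds\le2mn^2+Cj_v\delta_v^2\ln^2(n_v/j_v).
$$

Because $v$ is heavy, $mn^2=m_1\delta_0^2\le j_v\delta_v^2$. Averaging over the axes and applying Cauchy–Schwarz yields $\sum_{a\in A}|a-h_v|_2\le Cj_v\delta_v\ln(n_v/j_v)$. The choice of windows, (8) and (9) now imply

$$
\sum_{v\text{ heavy}}\frac1{\eta_v}\sum_{a\in F_v\text{ in }W_v}\big(\rho+|a-h_v|_2\big)\le CnL. \tag{10}
$$

**Step 3: Boxes.** A top leaf $u$ has no neck of length $\delta_*$. By (7) with $k=17L$, the set $F_u$ satisfies the hypothesis of Claim 2 with $g=h_u$. Let $H$ consist of the medians of all top nodes, so that $|H|\le2N\le1/\varepsilon$. Attach the tree from Claim 2 to every top leaf. This gives at most $5N\varepsilon n$ boxes. Call an atom *bad* if it is bad for some top leaf. There are at most $N\varepsilon n$ bad atoms.

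In a top leaf $u$, we have $\sum_{a\in F_u}|a-h_u|_2^2\le n\rho^2+2mn^2$. Apply Claim 2(ii) with $h=h_u$, and use the trivial bound $n$ for the at most $\varepsilon n$ atoms that are bad for $u$. By Cauchy–Schwarz,

$$
\sum_{Q\text{ below }u}|F_Q|\,\mathrm{diam}(F_Q)\le C\big(n\rho+n\sqrt{mn}+\varepsilon n^2\big)\le Cn^2\Lambda^{-2}\le C\Delta^2.
$$

Since $|F_Q|\le|F_u|$ and $\sum_u|F_u|\le2n$, we obtain

$$
\sum_Q\mathrm{diam}(F_Q)\,|F_Q|^2/\Delta^2\le Cn. \tag{11}
$$

**Step 4: Thresholds.** For heavy $v$, we have $\int f_{F_v}(i_v,\theta)\,d\theta=\sum_{a\in F_v}\mathbb E|Z_{a,i_v}|\le n$. The points in the middle half of $W_v$ with $f_{F_v}(i_v,\theta)\le4n/\eta_v$ thus form a set of measure at least $\eta_v/4$. Draw $\theta_v$ uniformly from this set, independently for all heavy nodes.

The top tree and the box trees now form an ordinary threshold tree $T_0$. If $a\in F_v$, the cut at $v$ sends $a$ to a child whose set contains $a$. Call a box *occupied* if $T_0$ routes at least one atom to it from the root.

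To each occupied box, attach the tree from (5) for the atoms routed there. Then delete the subtrees reached by no atom, and contract nodes with one child. The result is a separating tree $T$. The contraction does not affect points that $T_0$ routes to an occupied box.

**Step 5: Rare events.** Say that $X_a$ *crosses* a node $v$ of $T_0$ if $a\in F_v$ and the cut at $v$ separates $X_a$ from $a$. The crossing is *planned* if $v$ is heavy and $a$ is in $W_v$. Given $Z_a$, a heavy node $v$ is crossed with probability at most $4|Z_{a,i_v}|/\eta_v$, independently over heavy nodes.

An atom *fails* if one of the following four events occurs. We show that the expected number of failing atoms is at most $C$.

*(F1) Its sample makes an unplanned crossing.* By Claim 1(a), light nodes contribute at most
$$\sum_{v\text{ light}}\frac{64(j_v^2+n)}{\delta_0^2}\le\frac{C(m_1nL+Nn)}{\delta_0^2}\le C\Big(\frac L\Lambda+\frac{\Lambda^{25}}n\Big).$$
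By Claim 2(i), the box trees contribute at most $C(mn+N\varepsilon n^2)/\delta_0^2\le C\Lambda^{-9}$. At a heavy node, atoms outside the window are at least $\eta/4$ from the threshold. These contribute at most $16Nn/\eta^2\le C\Lambda^{59}/n$.

*(F2) Its sample makes two planned crossings.* Since $\mathbb E|Z_{a,i}Z_{a,i'}|\le1$, the expected count is at most $16nN^2/\eta^2\le C\Lambda^{76}/n$.

*(F3) It is bad and its sample makes a planned crossing.* The expected count is at most $N\varepsilon n\cdot4N/\eta\le C\Lambda^{-65}$.

*(F4) Its sample makes exactly one crossing, which is planned, and reaches an unoccupied box.* Fix a heavy node $v$, write $i=i_v$, and condition on all thresholds except $\theta_v$. This determines which atoms are routed to $v$, and the routing below both children.

For a box $Q$ below the left child, consider the atoms that are routed to $v$ and would reach $Q$ if started at the left child. If there are any, let $e_Q$ be their smallest $i$-th coordinate. For boxes below the right child, define $e_Q$ in the same way using the largest coordinate. These numbers do not depend on $\theta_v$.

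Suppose (F4) occurs for $a$ with its crossing at $v$. Then $v$ lies on the path of $a$, since otherwise $X_a$ would follow $a$ to an occupied box. So $X_a$ enters the child that $a$ does not enter. The set of that child contains $a$, and there is no further crossing. Hence $X_a$ reaches the box $Q$ that $a$ would reach from that child.

If this is the left child, then $\theta_v<e_Q\le a_i$, because $Q$ is unoccupied. If it is the right child, then $a_i\le e_Q\le\theta_v$. Put $\xi=\Lambda^{40}$. In both cases, either $\theta_v$ is within $\xi$ of some $e_Q$, or $|a_i-\theta_v|\ge\xi$.

Thresholds of the first kind have measure at most $10N\varepsilon n\xi$, and each admissible threshold is crossed at most $4n/\eta$ times in expectation. For the second kind, Chebyshev's inequality bounds the integral over $\theta_v$ by $2/\xi$ per atom. The density of $\theta_v$ is at most $4/\eta$. Summing over heavy nodes, the expected count is at most

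$$
N\cdot\frac4\eta\left(10N\varepsilon n\xi\cdot\frac{4n}\eta+\frac{2n}\xi\right)\le C(\Lambda^{-4}+\Lambda^{-2}).
$$

**Step 6: The total loss.** Every atom loses at most $n$, so failing atoms contribute at most $Cn$ in expectation.

A sample with no crossing reaches the box of its own atom. By (5) and (11), these samples contribute at most $Cn$.

In the remaining case, $a$ is not bad, $X_a$ makes one planned crossing at some node $v$, and it reaches an occupied box $Q$. As in (F4), we have $a\in F_Q$. Also $T(X_a)\in F_Q$. Claim 2(ii) gives

$$
|a-T(X_a)|_1\le C(\rho+|a-h_v|_2).
$$

The crossing has probability at most $4/\eta_v$, so by (10) this case contributes at most $CnL$. Therefore $\mathbb E\,\mathcal L(T,S)\le CnL$, and some choice of thresholds attains the bound. $\square$

### A.5 Completing the proof

We prove (3) by induction on $n$. Let $R$ be the $\ell_\infty$ diameter of $S$. If $R=0$, a single leaf has no loss. Otherwise $R\ge\Delta$.

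If $R<n$, translate $S$ into $[0,n]^d$ and apply Claim 3 with $L=\lceil\log_2(n/\Delta)\rceil\le C\ln(1+n/\Delta)$.

If $R\ge n$, apply Claim 1(b) on an axis of range $R$. The resulting cut satisfies

$$
\mathrm{diam}(S)f_S(i,\theta)\le\frac{Cn_Ln_R}{R}\le\frac{2Cn_Ln_R}{n+\Delta}.
$$

On the other hand, $\ln x\ge1-1/x$ gives

$$
n\ln\Big(1+\frac n\Delta\Big)-n_L\ln\Big(1+\frac{n_L}\Delta\Big)-n_R\ln\Big(1+\frac{n_R}\Delta\Big)\ge\frac{2n_Ln_R}{n+\Delta}.
$$

For a sufficiently large absolute constant $C_*$, (4) closes the induction. $\blacksquare$

## B Proof of Theorem 2

Multiply coordinate $i$ by $c_2/\sigma_i$. The tails are now bounded by $c_1e^{-s}$, and distinct means are at least $c_2q$ apart in $\ell_\infty$. At a node with largest range $R$ and cut $\theta$, define the *charge*

$$
c_1R\sum_kp_ke^{-|y_k-\theta|}.
$$

A sample first separated from its mean at this node is assigned a mean within $\ell_\infty$ distance $R$ of its own. By (2), the excess price is at most the total charge divided by $c_2$.

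For $2\le n\le K$, let $x_n=c_2q/(n-1)\ge6$ and $\Phi(n)=40c_1x_ne^{-x_n/2}$. Set $\Phi(1)=0$. We show by induction that a subtree with $n$ means and total weight $P$ has total charge at most $P\Phi(n)$. The case $n=K$ is the theorem.

Since $x^2e^{-x/2}$ decreases for $x\ge4$, the ratio $\Phi(n)/(n-1)$ increases with $n$. Writing $b_j=\min(j,n-j)/(n-1)$, it follows that both $\Phi(j)$ and $\Phi(n-j)$ are at most $(1-b_j)\Phi(n)$. Algorithm 1 minimizes the charge divided by $b_j$, so the following claim completes the induction.

**Claim 4.** Some index $j$ with $g_j:=y_{j+1}-y_j\ge1$ has charge at most $b_jP\Phi(n)$.

*Proof.* Let $x=R/(n-1)\ge x_n$ be the average gap, and let $J=\{j:g_j\ge1\}$. For $j\in J$, define

$$
a_j=\frac{n-1}P\Big(\sum_{k\le j}p_ke^{-(y_j-y_k)}+\sum_{k>j}p_ke^{-(y_k-y_{j+1})}\Big).
$$

The charge of cut $j$ equals $c_1Pxa_je^{-g_j/2}$. Moving away from $y_k$ in either direction, the $s$-th gap in $J$ starts at distance at least $s-1$. Hence $\sum_{j\in J}a_j\le2(n-1)/(1-e^{-1})$.

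For $j\notin J$, put $a_j=40e^{(1-x)/2}$. The arithmetic mean of $a_1,\dots,a_{n-1}$ is then at most $2/(1-e^{-1})+40e^{-5/2}<7$, and so is their geometric mean.

The $k$-th smallest of the numbers $\min(j,n-j)$ is at least $k/2$. Since $(n-1)!\ge((n-1)/e)^{n-1}$, the geometric mean of the $b_j$ is at least $1/(2e)$. The numbers $a_je^{-g_j/2}/b_j$ therefore have geometric mean less than $14e\cdot e^{-x/2}<40e^{-x/2}$. So some $j$ satisfies

$$
a_je^{-g_j/2}<40b_je^{-x/2}.
$$

This index is in $J$, since otherwise the left side would exceed $40e^{-x/2}$. Its charge is at most $40c_1b_jPxe^{-x/2}\le b_jP\Phi(n)$. $\blacksquare$

## C Proof of Theorem 3

All mixtures in this section have equal weights and noise $Z$, so that $\sigma_i=1$. For a separating tree, let $u_k$ be the smallest value of $|\mu_i^{(k)}-\theta|$ over the cuts $(i,\theta)$ on the path of $\mu^{(k)}$.

**Claim 5.** Suppose that means in $\mathbb R^d$ satisfy $\frac1d\|\mu^{(k)}-\mu^{(l)}\|_1\ge D\ge4$ for all $k\ne l$. Repeat each coordinate $r$ times, with independent noise. Then, uniformly over separating trees as $r\to\infty$,

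$$
\mathrm{Price}(T,\nu)\ge1+\frac D{4K}\sum_k\bar F(u_k)-o(1).
$$

*Proof.* We count only the cost on coordinates that the tree does not use. There are at least $rd-K$ of these. Given the component, they are independent of the leaf. Label each leaf with the component whose mean is closest to the leaf's median in $\ell_1$ on these coordinates. Every other mean is at average distance at least $D/2-o(1)$ from that median.

We have $\mathbb E|Z+t|\ge\max(1,|t|)$ and $D/2\ge1+D/4$. So the price is at least $1+\frac D{4K}\sum_ke_k-o(1)$, where $e_k$ is the probability that a sample of component $k$ reaches a leaf not labeled $k$.

No leaf has $\nu^{(k)}$-mass greater than $1-\bar F(u_k)$. For the leaf of $\mu^{(k)}$, this follows from the definition of $u_k$. Any other leaf has mass at most $1/2$ by symmetry, and $\bar F(u_k)\le1/2$. Thus $e_k\ge\bar F(u_k)$ if $k$ labels exactly one leaf.

If $k$ labels no leaf, then $e_k=1$. There are $K$ leaves, so such components are at least as numerous as those that label several leaves. Each term $\bar F(u_k)$ is at most $1/2$, and hence $\sum_ke_k\ge\sum_k\bar F(u_k)$. $\square$

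Repeating coordinates changes neither the ENR nor the possible vectors $(u_k)$. It therefore suffices to study trees on the original means.

**Part (a).** We use the permutation instance of Fleissner et al. (2026). The $K!$ coordinates assign the values $0,\lambda,\dots,(K-1)\lambda$ to the means in every possible order. Then $\mathrm{ENR}=q$ and $D=\lambda(K+1)/3\ge4$. The root cut is within $\lambda/2$ of some mean. Claim 5 gives $\mathcal E_Z(K,q)\ge\lambda\bar F(\lambda/2)/12$.

**Part (b).** As in Moshkovitz et al. (2020), we force a cost at many levels of the tree. The means are arranged in small groups, each of which is evenly spread.

*Construction.* For an integer $s\ge2$, set

$$
M=8s^2,\qquad d=\lceil800\ln K\rceil,\qquad\Gamma=\lceil M^4(s+4)\ln(2dM)\rceil.
$$

Then $\Gamma\le C_0s^{10}\ln\ln K$ for an absolute constant $C_0$. Choose $s=\lfloor(K/(C_0q\ln\ln K))^{1/10}\rfloor$. If the constant in the hypothesis is large enough, then $s\ge2$, $\Gamma\le K/q$, and $\ln s\ge c\ln\frac K{q\ln\ln K}$.

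Divide the components into $N=\lfloor K/\Gamma\rfloor$ groups of size at least $\Gamma$, indexed by $g\in\{0,\dots,N-1\}$. A component $k$ in group $g$ receives a vector $U^{(k)}\in\{0,\dots,M-1\}^d$ and the mean

$$
\mu_i^{(k)}=NU_i^{(k)}+g.
$$

We choose the vectors to have two properties.

(P1) For every group and every set defined by at most $s+4$ threshold constraints, the fraction of the group's vectors in the set is within $M^{-2}$ of the set's uniform measure.

(P2) Any two vectors satisfy $\frac1d\|U^{(k)}-U^{(l)}\|_1\ge M/4$.

To see that this is possible, start with independent uniform vectors. By Hoeffding's inequality, a given group violates (P1) with probability at most $2(2dM)^{s+4}e^{-2\Gamma/M^4}\le1/2$. Since $\mathbb E|U_i^{(k)}-U_i^{(l)}|\ge0.3M$, a given pair violates (P2) with probability at most $e^{-d/200}\le K^{-4}$. Now condition each group, independently, on (P1). This increases the probability for a pair by a factor of at most $4$. By a union bound, (P2) then holds with positive probability.

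By (P2), we may take $D=NM/5\le N(M/4-1)$. Moreover $D\ge4$ and $\mathrm{ENR}\ge D\ge K/\Gamma\ge q$.

*Many means are close to a cut.* Fix a separating tree, and measure its nodes by the uniform distribution on $\{0,\dots,NM-1\}^d$. Starting from the root, for $t=1,\dots,s$, select a frontier node $v_t$ of largest measure and replace it by its children. This node has measure at least $1/t$ and depth less than $s$. We must check that it is not a leaf.

For a group $g$, let $V_{t,g}$ be the set of vectors $U$ for which $NU+g\mathbf 1$ reaches $v_t$. Couple a uniform grid point $y$ with $U=\lfloor y/N\rfloor$. A cut treats $y$ and $NU+g\mathbf 1$ differently with probability at most $1/M$. Hence $V_{t,g}$ has measure at least $1/t-s/M\ge1/(2t)$. By (P1), the node $v_t$ contains at least $\Gamma(1/(2s)-M^{-2})\ge2$ means, so it is internal.

Let $(i_t,\theta_t)$ be its cut. Write $\lfloor\theta_t\rfloor=Nz_t+g_t$ with $0\le g_t<N$. Let $A_t$ be the set of means in $v_t$ whose $i_t$-th coordinate equals $\lfloor\theta_t\rfloor$. All of them have $u_k\le1$. They are the members of group $g_t$ whose vectors lie in

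$$
V_{t,g_t}\cap\{U_{i_t}=z_t\}.
$$

The set $V_{t,g_t}$ is a product of intervals. Its $i_t$-th factor contains $z_t$, because the cut has means of $v_t$ on both sides. The displayed slice therefore has measure at least $1/(2tM)$.

Let $t'<t$. If $i_{t'}\ne i_t$, then by (P1) the set $A_t\cap A_{t'}$ contains at most a $2M^{-2}$ fraction of group $g_t$. If $i_{t'}=i_t$, the intersection is empty. Otherwise two cuts on one path would divide the integer points in the same way, and the lower cut would separate no means. So $A_t$ contains at least

$$
\Gamma\left(\frac1{2tM}-\frac{2s}{M^2}\right)\ge\frac\Gamma{4tM}
$$

means that lie in no earlier set. In total, at least $\Gamma\ln s/(4M)$ means have $u_k\le1$. Claim 5 and $N\Gamma\ge K/2$ give

$$
\mathcal E_Z(K,q)\ge\frac{NM}{20K}\cdot\frac{\Gamma\ln s}{4M}\,\bar F(1)\ge\frac{\bar F(1)\ln s}{160}.\qquad\blacksquare
$$

## D Proof of Corollary 4

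Both noise distributions satisfy Assumption 1 with $\beta^2=2$, so $\mathcal E_Z(K,q)\le C\ln(1+K/q)$. The function $\mathcal E_Z$ is nonincreasing in $q$. Theorem 3(a) at $\lambda=4$ therefore gives $\mathcal E_Z(K,q)\ge c$ for all $q\le4(K-1)$. This proves the last assertion. Together with Theorem 3(a), it also settles the range $1\le\lambda\le10$.

Let $\lambda\ge10$. The tail $\bar F$ is log-concave. Its hazard rate $\gamma$ at $\lambda/2$ is thus at least its hazard rate at $0$, which is $1$ for Laplace noise and $2/\pi$ for Gaussian noise. The tangent to $\ln\bar F$ at $\lambda/2$ gives

$$
\mathbb P(|Z|>t)\le2\bar F(\lambda/2)e^{\gamma\lambda/2}e^{-\gamma t}.
$$

Since $\gamma\lambda\ge6$, Theorem 2 yields $\mathcal E_Z(K,q)\le80\lambda\bar F(\lambda/2)$. This matches Theorem 3(a).

Finally, let $1\le q\le K/(\ln\ln K)^2$. Then $K/(q\ln\ln K)\ge\sqrt{K/q}$. If $K/q$ exceeds a large constant, Theorem 3(b) gives the matching lower bound. Otherwise the constant lower bound suffices. $\blacksquare$

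## E Proof of Theorem 5

Let $\hat\mu(x)$ be the mean embedding of the component assigned to the leaf of $x$. We begin with the reduction of Fleissner et al. (2026). The baseline cost is $1-\sigma^2$, and positivity of the kernel gives $\|\phi(x)-\hat\mu(x)\|^2\le1+\sigma^2$. Since means minimize squared distance,

$$
\mathrm{Price}_\kappa(T,\nu)\le1+\frac{1+\sigma^2}{1-\sigma^2}\,\mathbb P(x\text{ reaches the leaf of another component}).
$$

Replace component $k$ by $\lceil Kp^{(k)}\rceil$ atoms. Consider a node containing components $k\ne l$. By the definition of $\tau$ and averaging, there are an axis $i$ and a point $\bar x\in\mathrm{supp}(\nu)$ such that the means of $\kappa_i(\bar x,x)$ under these two components differ by at least $\tau$.

The statistic $\kappa_i(\bar x,x)/\epsilon$ has variance at most $1$ under every component. Claim 1(b) concerns only one real coordinate, so it applies to this statistic, with each atom placed at the statistic's mean. It gives a cut with components on both sides, and with at most $C\epsilon^2n_Ln_R/\tau^2$ expected mistakes among the atoms.

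Recurse until each leaf holds one component. The products $n_Ln_R$ sum to at most $(2K)^2/2$. Dividing by $K$ bounds the error probability by $C\epsilon^2K/\tau^2$. $\blacksquare$
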